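# Minimax Number of Draws for Aggregating Powered Subset Posteriors on a Finite Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-Parallel Monte Carlo splits a dataset into $k$ subsets, raises each subset likelihood to the power $k$, and merges the resulting draws. Its authors asked for an extension to discrete parameters. This paper determines how many draws per subset such an extension needs in the worst case. We assume a uniform prior on $M\ge3$ values, a correctly specified model for i.i.d. data, and a merging rule that sees exact independent draws but not the model. Suppose the subset distributions are pairwise separated by $\delta$ in squared Hellinger distance, $\delta$ is below an absolute constant, and $k\delta$ exceeds a large multiple of $\log^2M$. For a likelihood power $\beta\ge1$, the necessary and sufficient number of draws is $\sqrt R+R/\log(k\delta)$ with $R=(M/\delta)^\beta$, up to a factor $e^{O(\beta)}$. The choice $\beta=k$ therefore needs exponentially many draws. When $k/\log^2M$ exceeds a fixed power of $1/\delta$, we also optimize over all $\beta>0$. The power $1/\log(1/\delta)$ is optimal up to a constant factor and lowers $R$ to $M\log^2(1/\delta)$. An explicit rule based on harmonic numbers attains the upper bounds.

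**Keywords:** Chebyshev Polynomial; Discrete Parameter; Embarrassingly Parallel; Minimax Lower Bound; Subset Posterior Aggregation

## 1 Introduction

Posterior simulation becomes expensive when every iteration must read a very large dataset. A common remedy is to give each of $k$ machines a part of the data, let the machines simulate without communicating, and merge their draws at the end. The merging step usually uses the draws alone, so one piece of software can serve every model.

Several such methods are available for continuous parameters. Scott *et al.* (2016) averaged draws from ordinary subset posteriors, and Neiswanger *et al.* (2014) multiplied density estimates built from them. Minsker *et al.* (2014) raised each subset likelihood to the power $k$, which gives each subset posterior about the spread of the full posterior. Srivastava *et al.* (2015) combined these powered posteriors through a Wasserstein barycenter, and Li *et al.* (2017) averaged their quantiles. In Double-Parallel Monte Carlo, Xue and Liang (2019) moved them to a common center and pooled them. They proved that this approximates the posterior mean and variance under Laplace regularity when $k=o(n^{1/2})$, and they closed by asking for an extension to general discrete spaces. Later work added a rescaling step (Shyamalkumar and Srivastava, 2020; Vyner *et al.*, 2022), which still relies on Euclidean structure. For discrete spaces, da Silva *et al.* (2024) had each machine send a trained generative model in place of draws. To our knowledge, the number of draws needed in the discrete case, and its dependence on the power, have not been determined.

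In this paper we determine that number for a finite space with a uniform prior, under the conditions of Section 2. There are three findings.

1. With the power $k$, every model-free rule needs exponentially many draws in the worst case.
2. With ordinary subset posteriors, the requirement is polynomial. Extra machines reduce it only logarithmically, and never below a square-root floor.
3. With enough machines, the best power is smaller than one.

The main tools are Chebyshev approximation and moment matching, which we take from the literature on estimating properties of discrete distributions (Valiant and Valiant, 2011; Jiao *et al.*, 2015; Wu and Yang, 2019). Our optimal rate resembles the support-size rate of Wu and Yang, with the number of machines inside the logarithm. Related limits for binomial mixtures appear in Vinayak *et al.* (2019) and, for voting ensembles, in Zhang and Amini (2026). The additional difficulty here is that the indistinguishable laws must be posteriors of correctly specified models, built from $m$ i.i.d. observations for a prescribed $m$. We obtain them by taking convolution roots.

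A related literature shows that the beliefs of a crowd need not identify the truth (Prelec *et al.*, 2017; Chen *et al.*, 2021). There the prior is unknown. Here it is known and exact beliefs would suffice, so the obstacle is sampling alone.

Section 2 formulates the problem and states the main results. Section 3 describes a rule that attains the upper bounds. Section 4 gives two small examples, and Section 5 discusses the scope of the results. Proofs are collected in the appendices.

## 2 Subset Posterior Aggregation on a Finite Space

Let $\Theta=\{1,\ldots,M\}$ carry the uniform prior, and let $f(x|\theta)$ be a model on an arbitrary sample space. Divide $n=km$ observations into $k$ subsets of size $m$. For a power $\beta>0$, the $j$th subposterior is

$$
\tilde\pi_j(\theta)=\frac{L_j(\theta)^\beta}{\sum_{\theta'}L_j(\theta')^\beta},\qquad L_j(\theta)=\prod_{i=1}^m f(X_{ji}|\theta). \tag{1}
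$$

Consensus Monte Carlo uses $\beta=1$, and Double-Parallel Monte Carlo uses $\beta=k$. We work under the following conditions.

**A1** The observations are i.i.d. from $f(\cdot|\theta^*)$ for some $\theta^*\in\Theta$.

**A2** For some $\delta\in(0,1)$ and all $\theta\ne\theta'$,
$$\Big(\int\sqrt{f(x|\theta)f(x|\theta')}\,dx\Big)^m\le1-\delta .$$

**A3** The aggregation rule receives $N$ independent draws from each $\tilde\pi_j$ and returns a distribution $\hat\pi$ on $\Theta$. It may be randomized and may depend on $M,k,m,N,\beta,\delta$. It has no other access to $f$ or to the data.

Condition A2 says that the subset distributions are at squared Hellinger distance at least $\delta$ from one another. The full posterior satisfies $\pi(\theta|\boldsymbol X)\le\prod_j\{L_j(\theta)/L_j(\theta^*)\}^{1/2}$, so

$$
E\{1-\pi(\theta^*|\boldsymbol X)\}\le M(1-\delta)^k. \tag{2}
$$

Once $k\delta$ is a large multiple of $\log M$, approximating the posterior therefore amounts to finding $\theta^*$.

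Let $N^*$ be the least $N\ge1$ for which some rule obeying A3 has

$$E\,\mathrm{TV}\{\hat\pi,\pi(\cdot|\boldsymbol X)\}\le 1/4$$

for every model and every $\theta^*$ obeying A1 and A2. Here TV is total variation distance. Define

$$
S(R)=\sqrt R+\frac{R}{\log(k\delta)},\qquad
R_\beta=\begin{cases}(M/\delta)^\beta,&\beta\ge1,\\[2pt] M\delta^{-\beta}\min\{1/\beta,\ \log(1/\delta)\}^2,&\beta<1.\end{cases}
$$

### Theorem 1

*There are absolute constants $\delta_0,c,C>0$ such that the following hold for all $M\ge3$, $m\ge1$ and $\delta\le\delta_0$.*

*(i) If $\beta\ge1$ and $k\delta\ge C\log^2M$, then*
$$c^\beta S(R_\beta)\le N^*\le C^\beta S(R_\beta).$$

*(ii) If $\beta<1$ and $k\ge\delta^{-C}\log^2M$, then $N^*\ge c\,S(R_\beta)$. If also $\beta\ge1/\log(1/\delta)$, then $N^*\le C\,S(R_\beta)$.*

For ordinary subset posteriors the theorem reads

$$
N^*\asymp\sqrt{M/\delta}+\frac{M}{\delta\log(k\delta)},
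$$

where $\asymp$ hides absolute constants. The first term does not involve $k$. Below that level, our proof gives two models with different true values whose draws have exactly the same law. Thus, even for $M=3$ and unlimited machines, no fixed number of draws works for all $\delta$.

### Corollary 1

*Under the conditions of Theorem 1(i), the power $\beta=k$ gives*
$$(c'M/\delta)^k\le N^*\le(C'M/\delta)^k$$
*for absolute constants $c',C'>0$ with $c'>\delta_0$.*

### Corollary 2

*If $M\ge3$, $\delta\le\delta_0$ and $k\ge\delta^{-C}\log^2M$, then*

$$
\min_{\beta>0}N^*\asymp\sqrt M\,\log(1/\delta)+\frac{M\log^2(1/\delta)}{\log k},
$$

*and $\beta=1/\log(1/\delta)$ attains this order.*

Theorem 1 concerns subsets that are only weakly informative individually. The next result allows any separation.

### Theorem 2

*Let $M\ge3$, $m\ge1$, $k\ge2$ and $\rho=1-\delta\in(0,1)$, and suppose that $M\rho^k\le1/20$.*

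*(i) For every $\beta>0$, we have $N^*\ge c(\sqrt{R}+R/\log k)$ with $R=M(\rho^2/2)^{2+\beta}$ and an absolute constant $c>0$.*

*(ii) If $(M-2)\rho\ge2\log(20k)$, then $N^*>2^\beta/(20k)$.*

*(iii) If $\beta\ge1/2$ and $M\rho\le1/20$, then $N^*=1$. The same holds if $\beta=1/2$, $\rho(1+M\rho)\le1/2$ and $k\ge12(1+M\rho)\log(20M)$.*

To interpret this, write $\rho=e^{-mI}$, so that $I$ is the separation contributed by one observation.

- A single subset identifies $\theta^*$ once $mI\ge\log M+O(1)$.
- With $\beta=k$, exponentially many draws are needed until $mI\ge\log M-\log\log k-O(1)$. In the worst case, the other $k-1$ subsets hardly reduce the required subset size.
- With $\beta=1/2$ and enough machines, one draw each suffices once $mI\ge\frac12\log M+O(1)$.
- For $\beta\le1$ and $mI=o(\log M)$, at least $M^{1/2-o(1)}$ draws are needed, however large $k$ is.

## 3 Harmonic Count Aggregation

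We first construct a score that acts as an estimate of a log-probability, and then state the algorithm and its error bound.

### 3.1 The score

If the subposteriors were known, we would maximize $\sum_j\log\tilde\pi_j(\theta)$. We see only the number of times $r_j(\theta)$ that machine $j$ draws $\theta$. Harmonic numbers are a standard replacement for the logarithm of a count (Grassberger, 2003). They resolve probabilities down to about $1/N$. A Chebyshev correction, in the spirit of Wu and Yang (2019), resolves smaller ones.

Let $q=\lceil1/\beta\rceil$, and let $d$ be an odd positive integer with $qd\le N$. With $T_d$ the Chebyshev polynomial of degree $d$, define

$$
F(z)=\frac{T_d(\sqrt z)^2}{d^2z},\qquad F(z)^q=\sum_{i\ge0}c_iz^i .
$$

Since $d$ is odd, $F$ is a polynomial of degree $d-1$ with $F(0)=1$. For $0\le i,r\le N$, set

$$
\kappa_i=c_i\Big(\frac{N}{4qd}\Big)^i\Big/\binom Ni,\qquad \psi(r)=\sum_{i=1}^r\frac{1-\kappa_i}{i}. \tag{3}
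$$

For $d=1$, $\psi(r)$ is the $r$th harmonic number.

### 3.2 The algorithm

- (Sampling) Draw $N$ values from each subposterior (1).
- (Scoring) Give each $\theta$ the score $\sum_{j=1}^k\psi\{r_j(\theta)\}$. A value that was never drawn has score zero.
- (Aggregation) Return the point mass at a value $\hat\theta$ with the highest score.

### Theorem 3

*Assume A1–A3, with any $\delta\in(0,1)$ and $\beta>0$, and let $q$ and $d$ be as above. If*

$$
Nd\ge4q\,M^{\max(1,\beta)}(66/\delta)^\beta, \tag{4}
$$

*then*

$$
P(\hat\theta\ne\theta^*)\le M\exp\Big\{-\frac{k\varepsilon}{40000\cdot100^{qd}}\Big\},
$$

*where $\varepsilon=\delta$ for $\beta\ge1$ and $\varepsilon=\beta^2\delta^2$ for $\beta<1$.*

Increasing $d$ reduces the number of draws in (4), but increases the required number of machines exponentially. This gives the logarithm in Theorem 1. The constraint $qd\le N$ gives the square root.

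## 4 Two Examples

### 4.1 Two parameter values

Let $M=2$ and $\beta=1$. Write $p$ and $p'$ for the densities of a subset under the true and the false value. The probability of drawing the true value exceeds that of drawing the false one by

$$
\int p\,\frac{p-p'}{p+p'}=\frac12\int\frac{(p-p')^2}{p+p'}\ge\frac12\int(\sqrt p-\sqrt{p'})^2\ge\delta .
$$

By Hoeffding's inequality, a majority vote with $N=1$ errs with probability at most $e^{-k\delta^2/2}$. The condition $M\ge3$ in Theorem 1 is therefore necessary.

### 4.2 Three coins

Let $m=1$, and let the three labels denote Bernoulli distributions with success probabilities $1/4$, $1/2$ and $3/4$. Suppose the fair coin is true.

For $\beta=1$, each subposterior is $(1/6,1/3,1/2)$ or its reverse, with equal probability. A single draw is uniform over the labels, and pooled frequencies tend to the uniform distribution for every $N$. For $\beta=k$, each draw equals the truth with probability less than $(2/3)^k$.

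In contrast, take $\beta=1$, $N=2$ and $d=1$ in Section 3. A label with probability $x$ has expected score $2x-x^2/2$ per machine. This averages to $44/72$ for the fair coin and $43/72$ for each of the others, so the harmonic rule is consistent as $k\to\infty$.

## 5 Discussion

Within conditions A1–A3, the extension sought by Xue and Liang (2019) cannot be both efficient and uniformly valid with their power $k$. That power hides the runner-up values in each subset, and the truth may be a runner-up in every subset. Flattening the likelihood keeps these values visible, and Corollary 2 identifies how much flattening is best.

The lower bounds are worst-case statements. The models that attain them depend on the problem parameters and have some zero likelihoods, and we do not claim they are typical. The bounds do not cover rules that know the model or receive likelihood values, as in Nemeth and Sherlock (2018). In particular, the weights produced by the Pop-SAMC sampler of Xue and Liang carry likelihood information and fall outside A3. A discrete version of Double-Parallel Monte Carlo could try to exploit those weights.

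The constants are not optimized, and our $\delta_0$ is very small. We have not proved a matching upper bound for $\beta<1/\log(1/\delta)$, although Corollary 2 shows that those powers offer no gain in order. We have also not found the exact subset size at which a bounded number of draws becomes sufficient. For the best fixed $\beta\le1$ and enough machines, Theorem 2 places the critical value of $mI/\log M$ between $1/6$ and $1/2$.

## Appendix A: Upper Bounds

Put $D=qd$, $B=7^D$ and $x_0=4q/(Nd)$. For $r\sim\mathrm{Bin}(N,x)$, let
$$\phi(x)=E\psi(r)-\psi(N),\qquad V(x)=\min\{1,1/(Nx)\}.$$

### Lemma 1

*For $x\in[0,1]$ and $|\lambda|\le1/(2B)$,*

$$
x^q\le e^{q\phi(x)}\le x^q+e\,x_0^q, \tag{5}
$$

$$
E\exp[\lambda\{\psi(r)-E\psi(r)\}]\le\exp\{4B^2\lambda^2V(x)\}. \tag{6}
$$

*Proof.* For $x<1$, put $z=Nx/\{4D(1-x)\}$ and

$$
K(x)=\sum_i\kappa_i\binom Nix^i(1-x)^{N-i}=(1-x)^NF(z)^q .
$$

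If $z\le1$, then $0\le F(z)\le\min\{1,1/(d^2z)\}$, because $|T_d(\sin\vartheta)|=|\sin d\vartheta|$. If $z>1$, then $0\le F(z)\le(4z)^d/(d^2z)$, while Bernoulli's inequality gives
$$(1-x)^{-N}=(1+4Dz/N)^N\ge(1+4z)^D.$$
In both cases $0\le K(x)\le\min\{1,(x_0/x)^q\}$.

Differentiating the binomial expectation and using $\kappa_0=1$ gives $\phi'(x)=\{1-K(x)\}/x$. Since $\phi(1)=0$,

$$
0\le\phi(x)-\log x=\int_x^1\frac{K(y)}y\,dy\le
\begin{cases}(x_0/x)^q/q,&x\ge x_0,\\ \log(x_0/x)+1/q,&x\le x_0.\end{cases}
$$

Now (5) follows from $e^y\le1+ey$ on $[0,1]$, and by continuity at $x=0$.

The absolute coefficients of $T_d$ sum to at most $(1+\sqrt2)^d$, so $|c_i|\le6^D$. Also $\binom Ni\ge(N/i)^i$, and $c_i=0$ for $i>D$. Hence $|\kappa_i|\le|c_i|$ and $|1-\kappa_i|\le B$. Since $1/i\le2\log(1+1/i)$,

$$
|\psi(r)-\psi(r')|\le2B\Big|\log\frac{r+1}{r'+1}\Big| .
$$

Let $r'$ be an independent copy of $r$. By Jensen's inequality and symmetry, the left side of (6) is at most $E\cosh[\lambda\{\psi(r)-\psi(r')\}]$. Using $\cosh(ty)-1\le t^2(\cosh y-1)$ for $|t|\le1$, we bound this by

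$$
1+4B^2\lambda^2\Big\{E(r+1)\,E\frac1{r+1}-1\Big\}.
$$

Finally, $E(r+1)^{-1}\le\min\{1,1/(Nx)\}$, so the expression in braces is at most $V(x)$. ∎

### Proof of Theorem 3

Fix $a=\theta^*$ and $b\ne a$, and consider one subset. Write
$$\ell_\theta=L_j(\theta)/L_j(a),\qquad x_\theta=\tilde\pi_j(\theta),\qquad T=\psi\{r_j(b)\}-\psi\{r_j(a)\}.$$
Then $E\ell_\theta\le1$ and $E\sqrt{\ell_b}\le1-\delta$. By Markov's inequality and a union bound over $b$, it suffices to find $\lambda>0$ with
$$Ee^{\lambda T}\le\exp\{-\varepsilon/(40000\cdot100^D)\}.$$

*Step 1: the bias.* Put $u=e(x_0/x_a)^{1/\beta}$. Since $\beta q\ge1$, (5) gives

$$
e^{q\{\phi(x_b)-\phi(x_a)\}}\le\ell_b^{\beta q}+u^{\beta q}\le(\ell_b+u)^{\beta q}.
$$

Moreover,
$$x_a^{-1/\beta}=\Big(\sum_\theta\ell_\theta^\beta\Big)^{1/\beta}\le M^{\max(0,1/\beta-1)}\sum_\theta\ell_\theta .$$
Hence (4) yields
$$Eu\le e\{x_0M^{\max(1,\beta)}\}^{1/\beta}\le\delta/24.$$

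Let $0<\lambda\le1/(4B)$, and set $s=\lambda\beta$, $\gamma=8B^2\lambda^2$ and $W=V(x_a)+V(x_b)\le2$. By (6) and the Cauchy–Schwarz inequality,

$$
E(e^{\lambda T}\mid\boldsymbol X)\le(\ell_b+u)^s\,e^{\gamma W}. \tag{7}
$$

*Step 2: the signal.* Define $G(y)=2(\sqrt y-1)$ for $y\ge1/4$, and $G(y)=2y-3/2$ for $0\le y\le1/4$. This function is 2-Lipschitz, and for $0<s\le1/2$,

$$
(y^s-1)/s\le2(\sqrt y-1)\le G(y)\le y-1-\tfrac14(\sqrt y-1)^2 .
$$

Put $h=(\sqrt{\ell_b}-1)^2$. Then
$$E\ell_b-1-\tfrac18Eh=\tfrac78(E\ell_b-1)-\tfrac14(1-E\sqrt{\ell_b})\le-\delta/4.$$
Using $G(\ell_b+u)\le G(\ell_b)+2u$, we obtain

$$
E(\ell_b+u)^s\le1+s\big(-\tfrac14\delta-\tfrac18Eh+2Eu\big). \tag{8}
$$

*Step 3: the case $\beta<1$.* Take $\lambda=\beta\delta/(192B^2)$. By (7) and (8),

$$
Ee^{\lambda T}\le\exp(-\lambda\beta\delta/6+16B^2\lambda^2)=\exp\{-\beta^2\delta^2/(2304B^2)\},
$$

which is enough.

*Step 4: the case $\beta\ge1$.* Now $q=1$, and
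$$V(x_\theta)\le d\min(1,x_0/x_\theta)\le d(x_0/x_\theta)^{1/\beta}.$$
Thus $V(x_a)\le du$, and $V(x_b)\le2du$ when $\ell_b\ge1/2$. When $\ell_b<1/2$, we have $V(x_b)\le1\le12h$. Therefore $W\le3du+12h$.

For $s\le1/2$, we have $(\ell_b+u)^s\le1+\sqrt{\ell_b}+\sqrt u\le3+h+u$. Also $e^{\gamma W}\le1+2\gamma W$, since $\gamma W\le1$. So (7) and $W\le2$ give

$$
Ee^{\lambda T}\le E(\ell_b+u)^s+2\gamma\,(38Eh+11d\,Eu).
$$

Take $s=1/(5000dB^2)$ and $\lambda=s/\beta$, so that $2\gamma\le s/(304d)$. By (8),

$$
Ee^{\lambda T}\le1+s(-\delta/4+3Eu)\le1-s\delta/8 .
$$

Since $dB^2\le100^d$, the proof is complete. ∎

### Proof of the upper bounds in Theorem 1

Let

$$
D_*=\Big\lfloor\log_{100}\frac{k\varepsilon}{40000\log(20M)}\Big\rfloor .
$$

We first check that, for $C$ large,
$$D_*\ge\max\{q,\tfrac1{10}\log(k\delta)\}.$$
Note that $\log(20M)\le4\log M$. In case (i), $q=1$ and $k\varepsilon/\log M\ge\sqrt{Ck\delta}$. In case (ii), $q\le2\log(1/\delta)$ and $\varepsilon\ge\delta^3$, so $k\varepsilon/\log M\ge\sqrt k\,\delta^{3-C/2}$, while $\log k\ge C\log(1/\delta)$. The claim follows in both cases.

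Set
$$R'=12q^2M^{\max(1,\beta)}(66/\delta)^\beta,\qquad N=\lceil\sqrt{R'}+R'/D_*\rceil.$$
Then $N\ge q$ and $N\min(N,D_*)\ge R'$. Let $d$ be the largest odd integer with $qd\le\min(N,D_*)$. Then $qd\ge\frac13\min(N,D_*)$, so (4) holds.

Theorem 3 gives $P(\hat\theta\ne\theta^*)\le1/20$. By (2), the expected total variation error is at most $1/10$. Finally, $R'=12\cdot66^\beta R_\beta$ in case (i), and $R'\le48\cdot66\,R_\beta$ in case (ii). ∎

## Appendix B: Lower Bounds and Remaining Proofs

Vectors $g\in[0,\infty)^M$ represent likelihood functions. They are multiplied coordinatewise, and $*$ denotes the corresponding convolution of measures. We use the following notation.

- $[g]$ is the unit mass at $g$.
- $\|\sigma\|$ is the total mass of $|\sigma|$, and $\sigma(\chi)=\int\chi\,d\sigma$.
- A bar denotes the interchange of coordinates 1 and 2, for vectors and for measures.
- $\chi_\theta(g)=g_\theta/g_1$. These functions are multiplicative.
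- $P_\nu$ is the law of $N$ independent draws from the distribution proportional to $(g_\theta^\beta)_\theta$, where $g\sim\nu$.

### Lemma 2

*Let $\eta$ be a countably supported probability measure on $\{g_1>0\}$, and let $\nu=\eta^{*m}$. Suppose that*

$$
\nu(\chi_\theta)\le1\ \text{ for all }\theta,\qquad \nu(\sqrt{\chi_\theta\chi_{\theta'}})\le1-\delta\ \text{ for all }\theta\ne\theta'. \tag{9}
$$

*If $k\,\mathrm{TV}(P_\nu,P_{\bar\nu})\le1/10$ and $M(1-\delta)^k\le1/20$, then every rule with $N$ draws has worst-case expected error at least $2/5$. Condition (9) holds whenever $\nu(\chi_\theta)\le(1-\delta)^2$ for all $\theta\ge2$.*

*Proof.* Take as sample space the atoms of $\eta$ together with new points $o_1,\ldots,o_M$. Define
$$f(g|\theta)=\chi_\theta(g)\eta(\{g\}),\qquad f(o_\theta|\theta)=1-\eta(\chi_\theta),$$
with zero probability elsewhere. Since $\eta(\chi)^m=\nu(\chi)$ for nonnegative multiplicative $\chi$, condition (9) shows that this is a model satisfying A2.

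Under $\theta^*=1$, the subset likelihood is proportional to a vector with law $\nu$. Interchanging labels 1 and 2 gives a second model, with $\theta^*=2$ and law $\bar\nu$. The inputs to the rule under the two models differ by at most $1/10$ in total variation. Hence
$$E_1\{1-\hat\pi(1)\}+E_2\{1-\hat\pi(2)\}\ge9/10.$$
By (2), one of the two expected errors is at least $9/20-1/20$. The last assertion follows from the Cauchy–Schwarz inequality. ∎

The next lemma adds a symmetric measure that makes a prescribed law an $m$-fold convolution. Weights $i^{-2}$ are a familiar way to make a measure dominate its own convolution square; compare Chover *et al.* (1973).

### Lemma 3

*Let $v$ have positive coordinates. Let $\sigma$ be a finitely supported signed measure on $\{g_1g_2>0\}$ with $\bar\sigma=-\sigma$ and $\|\sigma\|\le1/256$. Put*

$$
\omega=|\sigma|,\qquad\zeta=[v^{-1}]+[\bar v^{-1}],\qquad
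\mu=\sum_{i\ge1}\frac{64^{i-1}}{i^2}\,\omega^{*i}*\zeta^{*(i-1)},
$$

$$
\nu=Z^{-1}([v]+2\mu+\sigma),\qquad Z=1+2\|\mu\| .
$$

*Then $1\le Z\le2$. For every $m$, $\nu$ is the $m$-fold convolution of a countably supported probability measure on $\{g_1g_2>0\}$. Moreover,*

$$
\nu-\bar\nu=Z^{-1}([v]-[\bar v]+2\sigma), \tag{10}
$$

$$
\nu(\chi_\theta)\le\chi_\theta(v)+6\,\omega(\chi_\theta)\quad\text{whenever }\ \omega(\chi_\theta)\zeta(\chi_\theta)\le1/128 . \tag{11}
$$

*Proof.* If $\chi\ge0$ is multiplicative and $\omega(\chi)\zeta(\chi)\le1/128$, a geometric series gives $\mu(\chi)\le2\omega(\chi)$. Taking $\chi=1$ gives $\|\mu\|\le1/128$. Taking $\chi=\chi_\theta$ and using $|\sigma|\le\mu$ gives (11). Since $\omega$ and $\zeta$ are invariant under the interchange, so is $\mu$, which gives (10). Also $\sigma$ has total mass zero, so $\nu$ is a probability measure.

For $l\ge2$,
$$\sum_{i=1}^{l-1}\frac1{i^2(l-i)^2}=\frac1{l^2}\sum_{i=1}^{l-1}\Big(\frac1i+\frac1{l-i}\Big)^2\le\frac7{l^2}.$$
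Therefore $\mu*\mu*\zeta\le\frac7{64}\mu\le\frac19\mu$.

Put $\mu'=\mu*[v^{-1}]$ and $\tau=(2\mu+\sigma)*[v^{-1}]$. Then $\mu'\le\tau\le3\mu'$ and $\mu'*\mu'\le\mu'/9$. It follows that $\tau^{*i}\le9\cdot3^{-i}\mu'$ for $i\ge1$.

Since $\|\tau\|<1$, the binomial series
$$\eta_0=\sum_{i\ge0}\binom{1/m}{i}\tau^{*i}$$
converges in total variation, and $\eta_0^{*m}=[\mathbf 1]+\tau$. Using $\big|\binom{1/m}i\big|\le1/(mi)$ for $i\ge1$,

$$
\eta_0\ge[\mathbf 1]+\frac1m\Big(1-9\sum_{i\ge2}\frac{3^{-i}}i\Big)\mu'\ge[\mathbf 1]+\frac{\mu'}{4m}\ge0 .
$$

The required root is $Z^{-1/m}\,\eta_0*[v^{1/m}]$. ∎

For $x\in(0,1)$, $s\in\mathbb R$ and a nonempty set $J\subset\{3,\ldots,M\}$, define the vector $g(x,s,J)$ as follows. Its first two coordinates are $e^{s/2}$ and $e^{-s/2}$. Its other coordinates equal $y$ on $J$ and zero off $J$, where $y>0$ solves

$$
x=\frac{2\cosh(\beta s/2)}{2\cosh(\beta s/2)+|J|y^\beta}. \tag{12}
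$$

Thus $x$ is the subposterior probability of $\{1,2\}$, and $y$ decreases as $x$ increases. For a finitely supported signed measure $\alpha$ on $(0,1)$ and a random set $J$, put

$$
\Sigma_s(\alpha)=\int E_J\big\{[g(x,s,J)]-[g(x,-s,J)]\big\}\,\alpha(dx).
$$

### Lemma 4

*Suppose that $\nu-\bar\nu=\Sigma_s(\alpha)$, where $\alpha$ is supported in $(0,\Delta]$ and $\int x^i\alpha(dx)=0$ for $1\le i\le d$. If $d\ge N$, then $P_\nu=P_{\bar\nu}$. If $4eN\Delta\le d$, then $\mathrm{TV}(P_\nu,P_{\bar\nu})\le2^{-d}\|\alpha\|$.*

*Proof.* Under $g(x,\pm s,J)$, the number $r$ of draws in $\{1,2\}$ is $\mathrm{Bin}(N,x)$, with probabilities

$$
b_r(x)=\sum_{i\ge r}(-1)^{i-r}\binom Ni\binom ir x^i .
$$

Given $r$, the law of the draws does not depend on $x$. For $r=0$, it does not depend on the sign of $s$ either. Hence

$$
\mathrm{TV}(P_\nu,P_{\bar\nu})\le\sum_{r\ge1}|\alpha(b_r)|\le\|\alpha\|\sum_{i>d}\binom Ni(2\Delta)^i .
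$$

The last sum vanishes if $d\ge N$. In general it is at most $\sum_{i>d}(2eN\Delta/i)^i$, which is at most $2^{-d}$ when $4eN\Delta\le d$. ∎

We also need a standard extrapolation formula. Given $x_1>0$, $t>0$ and an integer $d\ge1$, let
$$\Delta=x_1\coth^2\{t/(2d)\}\le x_1(1+2d/t)^2.$$
The polynomial $T_d\{(\Delta+x_1-2x)/(\Delta-x_1)\}$ takes the values $1,-1,1,\ldots$ at $d+1$ points of $[x_1,\Delta]$.

For $0\le\xi<x_1$, let $\alpha_\xi$ place at these points the Lagrange weights for evaluation at $\xi$. The weights alternate in sign, so $\|\alpha_\xi\|$ equals the value of this polynomial at $\xi$. Consequently,

$$
\alpha_\xi(P)=P(\xi)\ \text{ if }\deg P\le d,\qquad \|\alpha_\xi\|\le\|\alpha_0\|=T_d\{\cosh(t/d)\}=\cosh t. \tag{13}
$$

### Proof of the lower bounds in Theorem 1

*Step 1: the construction.* Take $\delta_0\le2^{-32}$, and set

$$
t=\max\big[1,\tfrac14\min\{1/\beta,\log(1/\delta)\}\big],\qquad w=32\delta\cosh^2t,\qquad s=\frac1{4\cosh t}.
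$$

Then $w\le32\sqrt\delta\le1/2048$. Let $J$ be a uniformly chosen singleton in $\{3,\ldots,M\}$ if $\beta\ge1$, and the whole of that set if $\beta<1$. Put
$$y_1=\frac{M-2}{1024\,|J|\,w}\ge2,$$
and let $x_1$ be the value of (12) at $y=y_1$. Since $\cosh(\beta s/2)\le2^\beta$,

$$
1/x_1\ge1+\tfrac12|J|(y_1/2)^\beta\ge3/2. \tag{14}
$$

Let $d_1=\lceil t+\log_2(10kw)\rceil$ and $d=\min(N,d_1)$. Since $kw\ge1$, we have $d_1\ge t$. We show that $N$ draws do not suffice if

$$
Nd\le R':=t^2/(144x_1). \tag{15}
$$

Under (15), $d\sqrt{x_1}/t\le1/12$, so $\sqrt\Delta\le\sqrt{2/3}+1/6<1$. We may therefore apply Lemma 3 with

$$
v=(1,1,\tfrac12,\ldots,\tfrac12),\qquad\sigma=\frac{w}{2\cosh t}\,\Sigma_s(\alpha_0),
$$

for which $\|\sigma\|=w$.

*Step 2: the model is admissible.* For $\theta\ge3$, we have $\zeta(\chi_\theta)=4$ and

$$
\omega(\chi_\theta)\le\frac{|J|}{M-2}\,y_1w\cosh(s/2)\le\frac1{512}.
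$$

Thus (11) gives $\nu(\chi_\theta)\le\frac12+\frac6{512}\le(1-\delta)^2$.

For $\theta=2$, we have $\zeta(\chi_2)=\|\zeta\|=2$ and $\omega(\chi_2)=w\cosh s$. Using $z^i-1\le i(z-1)z^{i-1}$ for $z\ge1$,

$$
\mu(\chi_2)-\|\mu\|=\sum_{i\ge1}\frac{128^{i-1}w^i}{i^2}(\cosh^is-1)\le2w(\cosh s-1)\le ws\sinh s .
$$

Since $\alpha_0$ has total mass one, $\sigma(\chi_2)=-w\sinh s/\cosh t$. Therefore

$$
Z\{\nu(\chi_2)-1\}\le w\sinh s\Big(2s-\frac1{\cosh t}\Big)\le-\frac{w}{8\cosh^2t}=-4\delta .
$$

Hence $\nu(\chi_2)\le1-2\delta\le(1-\delta)^2$, and (9) holds.

*Step 3: the draws are indistinguishable.* By (10), $\nu-\bar\nu=\Sigma_s(\alpha)$ with $\alpha=w\alpha_0/(Z\cosh t)$. By (13), $\|\alpha\|\le w$ and the moments of $\alpha$ of orders $1,\ldots,d$ vanish.

If $d=N$, Lemma 4 gives $P_\nu=P_{\bar\nu}$. Otherwise $d=d_1\ge t$, so $\Delta\le9d^2x_1/t^2$, and (15) gives $4eN\Delta\le d$. Then
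$$k\,\mathrm{TV}(P_\nu,P_{\bar\nu})\le kw2^{-d_1}\le1/10.$$
In both cases Lemma 2 applies. Thus $N^*$ violates (15), and

$$
N^*\ge\max(\sqrt{R'},\ R'/d_1).
$$

*Step 4: the rate.* In this step, $c_1$ and $C_1$ denote absolute positive constants.

If $\beta\ge1$, then $t=1$ and $w\le77\delta$. Hence $d_1\le C_1\log(k\delta)$, and (14) gives $R'\ge(c_1M/\delta)^\beta$.

If $\beta<1$, then $t\beta\le1$, so $w^\beta\le32e^2\delta^\beta$. Now (14) gives $R'\ge c_1t^2M\delta^{-\beta}\ge c_1R_\beta/16$. Since $k\ge\delta^{-2}$, we again have $d_1\le C_1\log(k\delta)$.

These estimates give both lower bounds. ∎

### Proofs of Corollaries 1 and 2

We may assume $c\le1$ and decrease $\delta_0$ so that $\delta_0<c^2/2$.

For $\beta=k$, we have $2^{-k}R_k\le S(R_k)\le2R_k$. Corollary 1 follows with $c'=c/2$ and $C'=2C$.

For Corollary 2, put $l=\log(1/\delta)$. If $\beta<1$, then $R_\beta\ge Ml^2$, because $e^y\ge y^2$ for $y\ge0$. If $\beta\ge1$, then

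$$
c^\beta S(R_\beta)\ge S\{(c^2M/\delta)^\beta\}\ge S(c^2M/\delta)\ge c^2S(Ml^2).
$$

At $\beta=1/l$, we have $R_\beta=eMl^2$. The result follows from Theorem 1, since $\log(k\delta)\asymp\log k$. ∎

### Proof of Theorem 2

*(i)* Put $\epsilon=\rho^2/2$, $s=\log(1/\epsilon)$ and $J=\{3,\ldots,M\}$. Let $v=(e^{s/2},e^{-s/2},\ldots,e^{-s/2})$. Then $v=g(\xi,s,J)$, where

$$
\xi=\frac{\epsilon^{-\beta}+1}{\epsilon^{-\beta}+M-1}\le\frac{3\epsilon^{-\beta}}M .
$$

Set $t=1$, $x_1=512\xi/\epsilon^2$, $d_1=\lceil\log_2(20k)\rceil$ and $d=\min(N,d_1)$. Suppose that $Nd\le1/(144x_1)$. Then $\Delta\le9d^2x_1<1$ and $4eN\Delta\le d$.

Define $\gamma(dx)=(\xi/x)\alpha_\xi(dx)$. By (13), $\int x^i\gamma(dx)=\xi^i$ for $1\le i\le d$, and $\|\gamma\|\le\epsilon^2/256$. Apply Lemma 3 with this $v$ and with $\sigma=-\frac12\Sigma_s(\gamma)$.

On the support of $\omega$ we have $x\ge\xi$, and hence $y\le e^{-s/2}$. So, for every $\theta\ge2$,
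$$\omega(\chi_\theta)\le\|\gamma\|/\epsilon\le\epsilon/256,\qquad\zeta(\chi_\theta)\le2/\epsilon,\qquad\chi_\theta(v)=\epsilon.$$
By (11), $\nu(\chi_\theta)\le2\epsilon=\rho^2$, so (9) holds.

By (10), $\nu-\bar\nu=\Sigma_s(\alpha)$ with $\alpha=([\xi]-\gamma)/Z$. This measure has norm at most 2, and its moments of orders $1,\ldots,d$ vanish. Lemma 4 gives $k\,\mathrm{TV}(P_\nu,P_{\bar\nu})\le1/10$, so Lemma 2 applies. Therefore

$$
N^*\min(N^*,d_1)>\frac1{144x_1}\ge\frac{M\epsilon^{2+\beta}}{144\cdot1536},
$$

which proves (i).

*(ii)* Under $\eta$, let $g_1=1$ and $g_2=0$. Let $g_3,\ldots,g_M$ be independent, each equal to $2^{1/m}$ with probability $(\rho/2)^{1/m}$ and to zero otherwise. Under $\nu=\eta^{*m}$, these coordinates are independent and equal 2 with probability $\rho/2$. For distinct $\theta,\theta'\ge3$,

$$
\nu(\chi_\theta)=\rho,\qquad\nu(\sqrt{\chi_\theta})=\rho/\sqrt2,\qquad\nu(\sqrt{\chi_\theta\chi_{\theta'}})=\rho^2/2 .
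$$

Since $\chi_2=0$, condition (9) holds.

The laws $P_\nu$ and $P_{\bar\nu}$ agree on outcomes containing neither 1 nor 2. Under $\nu$, label 2 is never drawn, and label 1 has subposterior probability at most $2^{-\beta}$ unless $g_3=\cdots=g_M=0$. Thus

$$
\mathrm{TV}(P_\nu,P_{\bar\nu})\le e^{-(M-2)\rho/2}+N2^{-\beta}.
$$

For $N\le2^\beta/(20k)$, this is at most $1/(10k)$, and Lemma 2 applies.

*(iii)* Let $p_\theta=E\tilde\pi_1(\theta)$ and $\ell_\theta=L_1(\theta)/L_1(\theta^*)$. For $\beta\ge1/2$ and $\theta\ne\theta^*$,
$$p_\theta\le E\min(1,\ell_\theta^\beta)\le E\sqrt{\ell_\theta}\le\rho.$$
If $M\rho\le1/20$, one draw from the first subset therefore equals $\theta^*$ with probability at least $19/20$.

For $\beta=1/2$, Jensen's inequality gives $p_{\theta^*}\ge1/(1+M\rho)$. The hypothesis then implies $p_\theta\le p_{\theta^*}/2$ for $\theta\ne\theta^*$. Take one draw per machine. By Markov's inequality, the probability that $\theta$ is drawn at least as often as $\theta^*$ is at most

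$$
\big\{1+(\sqrt2-1)p_\theta-(1-1/\sqrt2)p_{\theta^*}\big\}^k\le e^{-kp_{\theta^*}/12}\le\frac1{20M}.
$$

So a plurality vote finds $\theta^*$ with probability at least $19/20$. In both cases, (2) completes the proof. ∎
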